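\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\CATT}{\mathrm{CATT}}
\newcommand{\stmt}[1]{\par\medskip\noindent\textbf{#1}}

\title{\Large A short proof of treatment effect identification\\
with before-and-after AI surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a clinical outcome takes years to observe, a model trained on untreated
patients can predict it from measurements taken \textbf{\textit{before and
after}} treatment. \citet{dean2026} show that, under six assumptions, the mean
change in the prediction identifies the average treatment effect on the treated,
both overall and conditional on the baseline measurement. We give a shorter,
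self-contained proof of both statements. A single elementary argument handles
the two time points, and the counterfactual follow-up measurement never appears.
The average effect is obtained directly, without the conditional effect and
without either of the two assumptions that link measurements over time. The
conditional effect takes one more step and one of those assumptions. Examples
show that none of the independence or positivity conditions left in the proof can
be omitted.
\end{abstract}

\section{Introduction}

A cancer therapy can damage the heart long before heart failure is diagnosed.
An electrocardiogram (ECG) is available at once, and an artificial intelligence
(AI) model can turn it into a forecast of that diagnosis. It is tempting to
record an ECG on each side of the therapy and to read the change in the forecast
as the effect of the drug. Surrogate endpoints have often misled
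\citep{fleming1996}, so it matters which assumptions support this reading and
what each of them does.

\citet{dean2026}, hereafter DNBTA, justify the reading under six assumptions.
Their main theorem, stated as Propositions 1 and 4 and proved in their Appendix
B, identifies the average treatment effect on the treated (ATT) and its
conditional version (CATT). They derive the CATT first, through a separate chain
of equalities for each potential outcome, and then average it. Both chains
condition on two measurements at once, and each needs a longitudinal assumption
to remove one of them.

This paper proves the theorem by conditioning on one measurement at a time. The
untreated outcome stands to the first ECG exactly as the factual outcome stands
to the second: given the ECG, it is independent of the cohort, and in the
training cohort it is observed. One argument therefore identifies both means,
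and their difference is the ATT. The complete proof is in
Appendix~\ref{app:proof}. Its tool is classical standardization
\citep{rosenbaum1983,robins1986}, which we prove in place. Our contribution is to
show that the ATT formula needs nothing else. Propositions and assumptions are
numbered as in DNBTA.

\section{Problem Setup}

\subsection{Mathematical Notation}

A patient has a measurement $X^t$ and a real outcome $Y^t$ at time $t$, with
potential values $X^t(a)$ and $Y^t(a)$ under treatment $a\in\{0,1\}$. Fix
$t^{pre}<t^{post}<t^{end}$. Treatment, if given, falls between the first two
times. Let $D=1$ indicate the treated cohort and $D=0$ the untreated training
cohort, so that $D$ equals the treatment indicator $A^{t^{post}}$. Both cohorts
have positive probability, and $\E_d$ denotes expectation given $D=d$. We
abbreviate
\[
U=X^{t^{pre}},\qquad V=X^{t^{post}},\qquad
Y=Y^{t^{end}},\qquad Y(a)=Y^{t^{end}}(a).
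\]
The measurements are recorded in both cohorts, but $Y$ is recorded only when
$D=0$. The targets are
\[
\ATT=\E_1[Y(1)-Y(0)],\qquad \CATT(x)=\E_1[Y(1)-Y(0)\mid U=x].
\]

We keep two conventions of DNBTA. Treatment does not act backward in time, so
$X^{t^{pre}}(0)=X^{t^{pre}}(1)$, as stated in their Appendix B. The outcomes $Y$
and $Y(0)$ are integrable, as is implicit in the expectations they take.
Relations between random variables hold almost surely, within cohort $d$ when
they involve $\E_d$.

\subsection{The Before-and-after Contrast}

The ideal AI model is the training regression
$\mu(x,t'-t)=\E_0[Y^{t'}\mid X^t=x]$. Only two of its horizons are used:
\begin{align*}
m_0(x)&=\mu(x,t^{end}-t^{pre})=\E_0[Y\mid U=x],\\
m_1(x)&=\mu(x,t^{end}-t^{post})=\E_0[Y\mid V=x].
\end{align*}
Any real-valued measurable versions of these regressions may be chosen. A
patient's before-and-after contrast is $\Delta=m_1(V)-m_0(U)$. In the ECG
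example, it is the change in the predicted risk of heart failure at a fixed
future date.

\section{Causal Identification with One Measurement at a Time}

\textbf{Proposition 1.} Under Assumptions 1, 2, 5 and 6 below, and hence under
Assumptions 1--6,
\[
\ATT=\E_1[m_1(V)-m_0(U)].
\]

We list all six assumptions of DNBTA so that the statements can be compared.

\subsubsection*{Standard Assumptions}

\textbf{Assumption 1} (Consistency). On $\{D=a\}$, we have $X^t=X^t(a)$ and
$Y^t=Y^t(a)$ at all times $t$.

\stmt{Assumption 2} (Positivity). On $\{D=1\}$, both $P(D=0\mid U)$ and
$P(D=0\mid V)$ are positive.

\medskip\noindent
Since the two potential baseline measurements agree, consistency gives
$U=X^{t^{pre}}(0)$ in both cohorts.

\subsubsection*{Assumptions Linking Measurements over Time}

\textbf{Assumption 3} (Markov Covariate Sufficiency).
$Y^{t''}\perp X^t\mid X^{t'},D=d$ whenever $t<t'<t''$ and $d\in\{0,1\}$.

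\stmt{Assumption 4} (Counterfactual Baseline Sufficiency).
$Y(0)\perp X^{t^{post}}(0)\mid X^{t^{pre}}(0)$.

\medskip\noindent
The first says that an old ECG adds nothing to a new one. The second says that,
without treatment, a new ECG adds nothing to an old one. We use Assumption 3
only for the CATT, and we never use Assumption 4.

\subsubsection*{Assumptions Linking the Cohorts}

\textbf{Assumption 5} (Comparability). $Y^{t'}(0)\perp D\mid X^t(0)$ whenever
$t<t'$.

\stmt{Assumption 6} (Statistical Surrogacy). $Y^{t'}\perp D\mid X^t$ whenever
$t^{post}\le t<t'$.

\medskip\noindent
We need one instance of each, and the two instances have the same form:
\begin{equation}\label{eq:ci}
Y(0)\perp D\mid U,\qquad\qquad Y\perp D\mid V.
\end{equation}
Appendix~\ref{app:proof} derives Proposition 1 from (\ref{eq:ci}) and the two
standard assumptions.

\section{Estimation and Inference with a Fitted Model}

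DNBTA also give two confidence intervals. These do not rely on the
identification theorem, and we include them for completeness. Fix fitted
functions $\widehat m_0,\widehat m_1$, trained apart from the samples used below,
and put
\[
\widehat\Delta=\widehat m_1(V)-\widehat m_0(U),\qquad
R_1=Y(1)-\widehat m_1(V),\qquad R_0=Y(0)-\widehat m_0(U).
\]
Samples are i.i.d.\ and mutually independent. In each proposition the averaged
variables have finite variances, not all zero. (If all are zero, the interval is
the single point $\ATT$.) Let $z$ be the $1-\alpha/2$ standard normal quantile.

\stmt{Proposition 2.} Suppose that the model is equally biased before and after
treatment, $\E_1R_1=\E_1R_0$. Let $T$ and $\widehat\sigma^2$ be the sample mean
and variance of $\widehat\Delta$ over $n$ treated patients. Then
$T\pm z\widehat\sigma/\sqrt n$ covers $\ATT$ with probability tending to
$1-\alpha$.

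\medskip
The second interval estimates the biases from labels, as in prediction-powered
inference \citep{angelopoulos2023}.

\stmt{Proposition 3.} Suppose that Assumption 1 holds and that $(U,Y(0))$ has the
same law in both cohorts. Average $\widehat\Delta$ over $n_1$ unlabeled treated
patients, $R_1$ over $n_2$ labeled treated patients, and $-R_0$ over $n_3$
untreated patients. Let $T$ be the sum of these averages, let
$\widehat\sigma_k^2$ be the sample variances, and put
$\widehat s^{\,2}=\sum_k\widehat\sigma_k^2/n_k$. Then $T\pm z\widehat s$ covers
$\ATT$ with probability tending to $1-\alpha$ as $\min_k n_k\to\infty$.

\medskip
Both are proved in Appendix~\ref{app:inference}.

\section{Heterogeneous Effect Identification}

The conditional effect concerns patients who share a baseline ECG. The forecast
from the second ECG must now be unbiased within each such group, and this is
the only role of the Markov assumption.

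\stmt{Proposition 4.} Under Assumptions 1, 2, 3, 5 and 6, and hence under
Assumptions 1--6,
\[
\CATT(x)=\E_1[m_1(V)-m_0(x)\mid U=x]
\]
for almost every $x$ under the law of $U$ in the treated cohort.

\section{Examples}\label{sec:examples}

Table~\ref{tab:examples} gives five models that show which assumptions a proof
must use. In each, $D$ is a fair coin, $\xi$ and $\eta$ are standard normal, and
the three are independent. Time takes only the values $t^{pre},t^{post},t^{end}$.
Unlisted potential measurements and outcomes are zero, and factual variables are
defined by consistency. We write $V(a)=X^{t^{post}}(a)$.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|cccc|c|ccc}
\toprule
Model & $U$ & $V(a)$ & $Y(0)$ & $Y(1)$ & Violated
& $\ATT=\CATT$ & $\E_1\Delta$ & $\E_1[\Delta\mid U]$\\
\midrule
(a) & $\xi$ & $\eta+a$ & $\xi+\eta$ & $\xi+\eta+1$ & 3, 4 & $1$ & $1$ & $1-U$\\
(b) & $\xi$ & $0$ & $\xi$ & $\xi$ & 3 & $0$ & $0$ & $-U$\\
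(c) & $0$ & $0$ & $D$ & $0$ & 5 & $-1$ & $0$ & $0$\\
(d) & $0$ & $0$ & $0$ & $1$ & 6 & $1$ & $0$ & $0$\\
(e) & $0$ & $a$ & $0$ & $\theta$ & 2 & $\theta$
& \multicolumn{2}{c}{undetermined}\\
\bottomrule
\end{tabular}
\caption{\textbf{The role of each assumption.} Each model satisfies all of
Assumptions 1--6 except those listed as violated. The constant $\theta$ is
arbitrary.}
\label{tab:examples}
\end{table}

\subsection{The Average Formula Can Hold When the Conditional Formula Fails}

In (a), $Y=U+V$ with $U$ independent of $(V,D)$, which gives Assumption 6. The
untreated trajectory is independent of $D$, which gives Assumption 5, and the
positive normal densities give Assumption 2. Each measurement is informative
given the other, so Assumptions 3 and 4 fail. Here $m_0(x)=m_1(x)=x$ and
$\Delta=V-U$. The ATT formula is correct, while the CATT formula is wrong at
almost every $x$. Thus Proposition 1, as stated here, cannot be reached by
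proving the CATT formula and averaging it.

\subsection{The Remaining Assumptions Are Needed}

In (b), all measurements and outcomes are independent of $D$, which gives
Assumptions 2, 5 and 6. Assumption 4 holds because $V(0)$ is constant. Since
$\Delta=-U$, Proposition 4 needs Assumption 3.

In (c)--(e), Assumptions 3 and 4 hold because $U$ and $V(0)$ are constant. In (c)
the factual outcome is zero, so Assumption 6 holds. In (d) and (e) the untreated
outcome is zero, so Assumption 5 holds. Models (c) and (d) satisfy positivity and
have $\Delta=0$ with a nonzero effect. In (e), $Y=\theta V$, so Assumption 6
holds, but $V=D$ violates positivity and the recorded data do not depend on
$\theta$. Hence both propositions need each of Assumptions 2, 5 and 6.

\section{Discussion}

The proof of DNBTA, the only earlier proof of this theorem that we know, invokes
a conditional independence assumption five times. For the treated outcome it
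uses Assumptions 3 and 6. For the untreated outcome it uses Assumption 4 to
insert $X^{t^{post}}(0)$, Assumption 4 again to remove it, and then Assumption 5.
Our proof deletes that detour, replaces the two chains by one argument, and
obtains the ATT before the CATT. It uses two conditional independences for the
ATT and three for the CATT, and Section~\ref{sec:examples} shows that none of them
can be omitted. For the CATT, the result is a streamlining of their argument.
For the ATT, the route is different, since it works in models where their
intermediate formula is false.

The shorter proof has practical consequences. DNBTA remark that identification
fails if any of their six assumptions is absent. In fact Assumption 4 is never
needed, and a study of average effects need not check Assumption 3 either.
Such a study does not even require linked ECGs, because Proposition 1 involves
only the marginal laws of $U$ and $V$ among the treated. The assumptions that
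remain are still strong. As $D$ is also the treatment indicator, the first half
of (\ref{eq:ci}) is unconfoundedness of the untreated outcome given the baseline
ECG, and the second half is the criterion of \citet{prentice1989}. Neither can be
verified from the recorded data.

\appendix

\section{Connection to Standardization and Surrogate Indices}

The design, the two identification formulas and the two intervals are due to
DNBTA. Each half of our equation (\ref{eq:transfer}) below also has a history.

The baseline half is standardization \citep{rosenbaum1983,robins1986}. That an
effect on the treated requires ignorability only for $Y(0)$, and overlap in only
one direction, is familiar from \citet{heckman1997}. \citet[Section 3.3]{shi2021}
review the use of standardization with external controls.

The follow-up half is the surrogate index argument of \citet{athey2025}, applied
to a single arm. \citet{boeken2024} use a related argument when the outcome is
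observed under only one treatment value. Our last step, which conditions the
index on the baseline, is the iterated expectation used by DNBTA and earlier by
\citet[proof of Theorem 4.1]{battocchi2021}. No result from these works is
assumed below.

\section{Identification Proof}\label{app:proof}

\textbf{Propositions 1 and 4.} Under Assumptions 1, 2, 5 and 6,
$\ATT=\E_1[m_1(V)-m_0(U)]$. If Assumption 3 also holds, then
$\CATT(U)=\E_1[m_1(V)-m_0(U)\mid U]$.

\medskip\noindent\textit{Proof.}
Let $(Z,X,m)$ be either $(Y(0),U,m_0)$ or $(Y,V,m_1)$. By (\ref{eq:ci}),
$Z\perp D\mid X$, so $\E[Z\mid X,D]=g(X)$ for some function $g$. On $\{D=0\}$ we
have $Z=Y$ by Assumption 1, so there this regression equals $m(X)$. That is,
$(1-D)\{g(X)-m(X)\}=0$, and conditioning on $X$ gives
\[
P(D=0\mid X)\,\{g(X)-m(X)\}=0.
\]
On $\{D=1\}$ the first factor is positive by Assumption 2, so
$\E_1[Z\mid X]=g(X)=m(X)$. Since $Y=Y(1)$ on $\{D=1\}$, the two cases read
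\begin{equation}\label{eq:transfer}
\E_1[Y(0)\mid U]=m_0(U),\qquad\qquad \E_1[Y(1)\mid V]=m_1(V).
\end{equation}
Taking means and subtracting gives the ATT formula.

Under Assumption 3, $Y\perp U\mid V,D=1$, so the second identity becomes
$\E_1[Y(1)\mid U,V]=m_1(V)$. Conditioning this on $U$ and subtracting the first
identity gives the CATT formula. \hfill$\square$

\section{Inference Proofs}\label{app:inference}

\textit{Proof of Propositions 2 and 3.}
By definition, $Y(1)-Y(0)=\widehat\Delta+R_1-R_0$, so
\[
\ATT=\E_1\widehat\Delta+\E_1R_1-\E_1R_0.
\]
In Proposition 2 the last two terms cancel. In Proposition 3 the residuals in the
labeled samples are observed by consistency, and equality of laws gives
$\E_1R_0=\E_0R_0$. In both cases, $T$ is a sum of at most three independent sample
means and $\E T=\ATT$. For Proposition 2, set
$\widehat s=\widehat\sigma/\sqrt n$.

Let sample $k$ have size $n_k$ and population variance $\sigma_k^2$. Samples with
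$\sigma_k=0$ contribute to neither $T-\ATT$ nor $\widehat s$, so we omit them. Put
$s^2=\sum_k\sigma_k^2/n_k$ and $c_k=\sigma_k/(s\sqrt{n_k})$, and let $S_k$ be the
standardized mean of sample $k$. Then
\[
\sum_k c_k^2=1,\qquad \frac{T-\ATT}{s}=\sum_k c_kS_k,\qquad
\frac{\widehat s^{\,2}}{s^2}=\sum_k c_k^2\,\frac{\widehat\sigma_k^2}{\sigma_k^2}.
\]
By the central limit theorem, the characteristic function $\varphi_k(u)$ of
$S_k$ tends to $e^{-u^2/2}$ uniformly on bounded intervals. Hence
$\prod_k\varphi_k(c_ku)\to e^{-u^2/2}$, and $(T-\ATT)/s$ converges in law to a
standard normal. By the law of large numbers, $\widehat s/s\to1$ in probability.
Slutsky's theorem gives the stated coverage. \hfill$\square$

\end{document}
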